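# An Infinite Round Hierarchy for One Join with Unequal Relation Sizes, under the Cycle Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a constant number of rounds suffices to compute a conjunctive query in parallel with the best possible worst-case load, when the sizes of its relations are given. We construct one fixed query for which it does not, assuming the one-cycle versus two-cycles conjecture.

For every $r$, there are unequal relation sizes of arbitrarily large total $N$, and a number of servers $p\le N^{0.56}$, for which an $O(r)$-round algorithm beats the worst-case load of every $r$-round algorithm by a factor $N^{\delta}$, where $\delta=2^{-O(r)}$. The lower bound places no restriction on the messages or on local computation. The upper bound is unconditional, and is also attained in external memory.

Under the same conjecture, this gives a negative answer to the question of Beame, Koutris and Suciu whether external memory join algorithms can be simulated in a constant number of parallel rounds. A simulation that preserves worst-case cost up to polylogarithmic factors, for all relation sizes, needs $\Omega(\log\log N)$ rounds.

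## 1 Introduction

The cost of a join on a large cluster is governed by how much data is shuffled and how often the servers synchronize. The Massively Parallel Computation (MPC) model [2] measures the first by the *load*, the amount of data that a server receives in a round, and the second by the *number of rounds*.

Beame, Koutris and Suciu [3] began the worst-case analysis of joins in this model. One fixes a query and the sizes of its relations, and asks for the smallest load that can be guaranteed on all databases of those sizes. They also showed how to turn a constant-round algorithm with $p$ servers and load $W$ into an external memory algorithm with memory $O(W)$ and $O(pW/B)$ I/Os, where $B$ is the block size. For triangles, load $\tilde O(N/p^{2/3})$ becomes $\tilde O(N^{3/2}/(\sqrt W B))$ I/Os, and both bounds are optimal up to logarithmic factors. Their paper closes by asking for worst-case optimal multi-round algorithms for all queries, and for a simulation in the reverse direction.

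There is a natural reason to expect constant rounds to suffice for both. Extra rounds, like sequential computation, help an algorithm discover clusters in the data and keep each cluster on one server. A worst-case adversary can usually supply data with no clusters to discover. For rounds to matter, the query and the relation sizes must *force* useful clusters to exist in every expensive database, without revealing where they are. In this paper we show that this can happen.

**Related Work.** For equal relation sizes, constant-round algorithms with optimal load, up to logarithmic factors, are known for binary relations [13] and for acyclic queries [10, 18]. Corresponding external memory bounds are known for triangles, subgraph patterns and acyclic queries [16, 4, 11]. Hu [10] proved that the edge cover lower bound of [3] is not tight in general. The best published bound for arbitrary queries, due to Frisk, Fan and Koutris [5], again uses constant rounds. Unequal sizes are treated in [3] for one round and in [11] for external memory. Hu and Yi [12] study instance and output optimality, and Greiner and Jacob [9] simulate MapReduce in external memory.

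Tradeoffs between rounds and load were proved in [2] for restricted algorithms on matching databases. There the number of rounds grows with the query. We know of no earlier lower bound showing, even conditionally, that a fixed query needs unboundedly many rounds to reach its optimal worst-case load when that load is polynomial in $N$.

Superconstant round lower bounds for unrestricted algorithms face a barrier from circuit complexity [17], so they are usually based on the conjecture that one cycle is hard to distinguish from two [6, 15]. Our reduction lays out a graph by distance from a root, in the spirit of Ghaffari, Kuhn and Uitto [6], but does not need their component-stability assumption. We also use the random deletion argument of [3], and Hu's idea [10] of linking two wide relations by many smaller ones.

**Our Contributions.** In Section 3 we define a full conjunctive query $Q$ without self-joins. Two parameters $k$ and $G$ determine unequal relation sizes of total $N=G^{\Theta(k^2)}$, a number of servers $p\le N^{0.56}$, and a load $W\ge N^{0.47}$. The query itself does not depend on the parameters.

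In Section 4 we give a randomized algorithm that computes $Q$ on every database of these sizes with $p$ servers, load $O(W)$ and $O(\log k)$ rounds. Its main step builds increasingly dense clusters in $k$ stages.

In Section 5 we show that, under the cycle conjecture, $\Omega(\log k)$ rounds are necessary, even with $Gp$ servers and load $GW$. The hard database consists of copies of a graph on symmetric matrices, in which every sufficiently dense subgraph contains two matrices whose difference has large rank. Taking $k$ constant gives an infinite hierarchy of constant-round algorithms for $Q$.

In Section 6 we show that $O(pW/B)$ expected I/Os suffice in external memory. Under the conjecture, this rules out a constant-round reverse simulation that covers unequal relation sizes and has polylogarithmic overhead.

## 2 Background

### 2.1 The MPC Model

A word has $O(\log N)$ bits, and a tuple occupies $O(1)$ words. The input is initially spread evenly, but otherwise arbitrarily, over the servers. In each round a server sends messages that are arbitrary functions of what it has seen and of a shared random string. After the last round it produces its output in the same way. Algorithms may be non-uniform.

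The *load* is the largest number of words that a server holds initially or receives in one round, including the names of the senders. An algorithm *computes* a query if, on every permitted input, the union of the outputs is the set of answers with probability at least $2/3$.

### 2.2 Conjunctive Queries

All queries are full and have no self-joins. A *size vector* $\mathbf m$ gives an upper bound on the number of tuples of each relation, and $N$ is the sum of these bounds. The permitted inputs are all databases that obey $\mathbf m$. No other promise is made about them.

We write $\pi_A X$ for the projection of a set of tuples $X$ on the variables $A$. A *fiber over $A$* is a maximal subset of $X$ on which this projection is constant. The *width* of a set of answers is the size of its largest projection on the variables of an atom.

### 2.3 Previous Results

When $W\ge p^{\Omega(1)}$, sorting and prefix sums on $O(pW)$ words take $O(1)$ rounds with load $O(W)$ [7, 8]. The same then holds for projections, semi-joins, fiber counts and batches of lookups. In external memory of size $W\ge B^2$, sorting $T=W^{O(1)}$ words takes $O(1+T/B)$ I/Os [1].

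Our lower bound uses the following standard conjecture [6, 15, 17]. The *cycle problem* asks whether a given graph on $n$ vertices is one cycle or two cycles of length $n/2$.

**Conjecture 2.1 (Cycle conjecture).** For all constants $\gamma<1$ and $c$, an MPC algorithm with $n^c$ servers, each of which stores, sends and receives $O(n^\gamma)$ words per round, needs $\Omega(\log n)$ rounds for the cycle problem.

## 3 The Query

### 3.1 Parameters

Throughout, $k$ is a multiple of 8 that exceeds a sufficiently large absolute constant, and $G\ge k^{20}$ is a power of 3. Hidden constants do not depend on $k$ or $G$. We set

$$g=G^4,\qquad q=g^{30},\qquad w=q^{4k^2},\qquad n=w^{1000},$$

$$d=q^k,\qquad U=q^{k-1},\qquad b=q^{k+1},\qquad v=n\,q^{(k+1)(k+2)/2},\qquad m=vdU,$$

$$Y=wq^{5-2k},\qquad m_S=gw^{56},\qquad D=w^{899}.$$

The target load and the number of servers are

$$W=wD=n^{0.9},\qquad p=\frac{mYm_S}{wG^3}.$$

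### 3.2 Cores

The heart of the query is a relation over $\mathbf c=(x_1,x_2,u,z_1,z_2)$. For a tuple of this relation and a *side* $s\in\{1,2\}$, we use the following names.

- $(x_1,x_2)$ is its *edge* in a bipartite graph, and $x_s$ is its *vertex* on side $s$.
- $u$ is its *direction*.
- $(u,z_s)$ is its *cell* on side $s$.
- $(u,z_1,z_2)$ is its *patch*.

In the intended picture, every direction partitions the vertices into cells of size $b$, and a patch is a $q$-regular graph between two cells. We can enforce only cardinalities, so we call a relation $C$ a *core* if

$$|C|\le m,\quad |\pi_uC|\le U,\quad |\pi_{x_1x_2}C|\le vd,\quad |\pi_{x_suz_s}C|\le \frac md\ \ (s=1,2),\quad |\pi_{uz_1z_2}C|\le\frac m{bq}. \tag{1}$$

There will be eight ways to process a subset of a core, called *types*. Each type has one or two *tests*. A test $\alpha$ consists of a set of variables $A_\alpha$ and a weight $\omega_\alpha$, and belongs to exactly one type.

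| Type | Tests $(A_\alpha,\omega_\alpha)$ |
|---|---|
| $0$ | $(\mathbf c,\ 1)$ |
| $s$, for $s=1,2$ | $(x_su,\ d)$ |
| $2+s$ | $(uz_s,\ bd)$ |
| $4+s$ | $(x_1x_2,\ q^{k-2})$ and $(x_suz_1z_2,\ 1)$ |
| $7$ | $(x_1,\ Uq^{k/4})$ and $(x_2,\ Uq^{k/4})$ |

A *group* is a set $K\subseteq C$ together with a type. Its *cost* is $\sum_\alpha\omega_\alpha|\pi_{A_\alpha}K|$, summed over the tests of that type. Making every tuple a group of type 0 costs $|C|\le m$. We will see that every core has a much cheaper partition.

### 3.3 Atoms and Sizes

We first define a query $Q_0$ whose load reflects this cost. Its variables are $\mathbf c$, a variable $y$, a *tag* $h_\alpha$ for each of the eleven tests, and $e_0,\dots,e_7$. The *key* of a test is

$$\mathbf k_\alpha=(A_\alpha,h_\alpha)\ \text{ for types 5 and 6},\qquad \mathbf k_\alpha=(A_\alpha,y,h_\alpha)\ \text{ for the other types}.$$

The atoms of $Q_0$ and their size bounds are as follows.

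- $R(\mathbf c,y,(h_\alpha)_\alpha)$ has size at most $mY$.
- $S(e_0,\dots,e_7)$ has size at most $m_S$.
- For each test $\alpha$, of type $\tau$, a *filter* $F_\alpha(\mathbf k_\alpha,e_\tau)$ has size at most $mYw^8$.
- The remaining atoms are *guards*. There is one for each of the six bounds in (1), with the variables and size given there. There are unary guards of size $Y$ on $y$ and of size $w^8$ on each $e_\tau$. The unary guard on $h_\alpha$ has size $\omega_\alpha Y$ for types 5 and 6, and $\omega_\alpha$ otherwise.

Thus $Q_0$ has $J=39$ atoms, and its answers form a subset of $R\times S$.

To obtain $Q$, we enlarge the data relative to the number of servers. For each $j\in[J]$, add a variable $f_j$ and a unary atom $E_j(f_j)$ of size at most $D$. For each atom $T$ of $Q_0$ and each $j$, add an atom $T_j(\mathrm{vars}(T),f_j)$, with $D$ times the size bound of $T$. The original atoms are kept. This defines $Q$ and its size vector $\mathbf m$.

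Since $nw\le mY\le nw^2$, we have $w^{1908}\le N=O(w^{1909})$. Also $w^{1056}\le p\le w^{1057}$. Therefore

$$N=G^{\Theta(k^2)},\qquad W\ge N^{0.47},\qquad p\le N^{0.56},\qquad N\le pW,\qquad \log^6N=O(G^{0.7}).$$

### 3.4 Example: A Core of Symmetric Matrices

The following core $C^*$ will be our hard instance. Let $\Sigma$ be the space of symmetric $(k+1)\times(k+1)$ matrices over $\mathbb F_q$. For $a\in\mathbb F_q^k$, write $\hat a=(1,a)$ and $\bar a=(0,a)$ as column vectors.

The directions are the $U$ vectors $u\in\mathbb F_q^k$ with first coordinate 1. Each defines a subspace

$$H_u=\{\bar u\xi^{\mathsf T}+\xi\bar u^{\mathsf T}:\ \xi\in\mathbb F_q^{k+1}\}\subseteq\Sigma .$$

Since $q$ is odd, $|H_u|=b$. Each side has the $v$ vertices $[n]\times\Sigma$. For every $i\in[n]$, $M\in\Sigma$, $a\in\mathbb F_q^k$ and direction $u$, put $M'=M+\hat a\hat a^{\mathsf T}$ and include in $C^*$ the tuple

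$$x_1=(i,M),\quad x_2=(i,M'),\quad u,\quad z_1=(i,\,M+H_u),\quad z_2=(i,\,M'+H_u).$$

The edges form $n$ disjoint copies of one $d$-regular graph.

**Lemma 3.1.**

(a) $C^*$ is a core of size $m$. Its fibers over $x_su$ have size $d$, and its fibers over $uz_s$ have size $bd$.

(b) Two distinct edges with a common vertex lie together in at most one patch.

(c) For any $i$ and $M_0$, the edges among the vertices $(i,M)$ with $\mathrm{rk}(M-M_0)\le k/4$ can be oriented with out-degree at most $q^{k/4}$.

*Proof.* We claim that $\hat a'\hat a'^{\mathsf T}-\hat a\hat a^{\mathsf T}\in H_u$ if and only if $a'-a\in\mathbb F_qu$. If $a'=a+tu$, take $\xi=t\hat a+t^2\bar u/2$. For the converse, the first row of the difference is $(0,a'-a)$, and the first row of any matrix in $H_u$ is a multiple of $(0,u)$.

It follows that every patch has $bq$ tuples. The other counts in (a) are immediate. Part (b) follows because no two directions are parallel.

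For (c), orient each edge away from an endpoint where $\mathrm{rk}(M-M_0)$ is largest. If $X$ is symmetric and $\hat a$ is outside its column space, then $\mathrm{rk}(X\pm\hat a\hat a^{\mathsf T})=\mathrm{rk}X+1$. Hence an edge leaving $(i,M)$ has $\hat a$ in the column space of $M-M_0$, which has at most $q^{k/4}$ elements. ∎

## 4 A Multi-round Algorithm

In this section the database is arbitrary. We first partition a core into cheap groups, and then use the groups to distribute the data.

### 4.1 Partitioning a Core

A tuple is *live* until it is placed in a group, and an edge is live while it has a live tuple. To *discard* a tuple is to make it a singleton group of type 0, at cost 1. If a step offers a tuple to several groups, the first one takes it. This can only lower the cost of the others.

**Cleaning.** For $s=1,2$, using fiber sizes in the original core $C$, do the following.

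- Make each fiber over $x_su$ with more than $gd$ tuples a group of type $s$.
- Make each fiber over $uz_s$ with more than $gbd$ tuples a group of type $2+s$.
- Discard each fiber over $x_suz_s$ with fewer than $d/g$ tuples.

By (1), each of these operations costs at most $m/g$. Comparing the thresholds shows that, among the live tuples,

$$\text{a vertex has at most } g^2 \text{ cells in each direction, and a cell has at most } g^2b \text{ vertices.}\tag{2}$$

In particular, an edge has at most $g^4$ live tuples in each direction.

**Stages.** Every live edge carries a *label*, which its tuples inherit. Initially all labels are distinct. The aim is to relabel the edges so that each vertex sees few labels. Stage $j$, for $j=0,\dots,k-1$, uses $\Delta=q^{j/2}$ and has four steps.

1. *Collisions.* For each side $s$, take each maximal set of live edges with a common label and a common vertex on that side, and cut it into as few *stars* of at most $\Delta$ edges as possible. A live tuple *collides on side $s$* if at least $g$ live tuples have both its side-$s$ star and its patch. For each star on side $s$, make its tuples that collide on that side a group of type $4+s$.

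2. *Small bundles.* The *level* of a live tuple is $\lfloor\log_2 t\rfloor$, where $t$ counts the live tuples with its patch and its label. A *bundle* on side $s$ is a maximal set of live tuples with the same side-$s$ star, side-$s$ cell and level. Compute all levels and bundles, and then discard every bundle with fewer than $\Delta/g^4$ tuples.

3. *Patches choose labels.* Give each label an independent uniform priority in $[bq]$. Mark a live tuple of level $l$ if the priority of its label is at most $g^22^l$. A patch with a marked tuple *adopts* the label of one such tuple. Discard the tuples of all other patches.

4. *Edges choose labels.* Activate each direction independently with probability $g^6/U$. An edge that has a live tuple in an active direction picks one, and takes the label adopted by its patch. Discard the tuples of all other edges.

After the last stage, the live tuples of each label form a group of type 7.

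**Lemma 4.1.** For every core, the expected total cost of the groups is $O(km/g)$. Every group costs at most $q^{3k^2}$, and every group of type 5 or 6 costs at most $q^{2k-6}$.

*Proof.* Let $\Phi_j$ count the pairs (vertex, label) that occur on live edges after $j$ stages, over both sides. We first show that

$$\mathbb E\,\Phi_j\le 2vd/q^{j/2}.\tag{3}$$

For $j=0$ this follows from (1). Fix the history before stage $j$, and a side $s$. Classify the tuples that are live after Step 1 by their side-$s$ cell, label and level.

Suppose that a class of level $l$ has a tuple that survives Step 2. The bundle of this tuple has at least $\Delta/g^4$ tuples. By Step 1, fewer than $g$ of them lie in any one patch, so the bundle meets at least $\Delta/g^5$ patches. By the definition of level, each of these patches contains at least $2^l$ tuples of the class. The class therefore has at least $2^l\Delta/g^5$ tuples. Since classes are disjoint, the sum of $2^l$ over all classes with a survivor is at most $g^5m/\Delta$.

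Such a class has a marked tuple with probability at most $g^22^l/(bq)$. Hence the expected number of pairs (side-$s$ cell, label adopted by a patch of that cell) is at most $g^7m/(bq\Delta)$.

A pair contributes to $\Phi_{j+1}$ only if the direction of its cell is activated. It then contributes at most $g^2b$, by (2). Summing over both sides,

$$\mathbb E\,\Phi_{j+1}\le 2\cdot\frac{g^7m}{bq\Delta}\cdot\frac{g^6}{U}\cdot g^2b=\frac{2vd\,g^{15}}{q\Delta}=\frac{2vd}{q^{(j+1)/2}}.$$

This proves (3). We now bound the cost of each step of stage $j$.

*Step 1.* On each side the stars partition the live edges, so the first tests cost at most $q^{k-2}vd=m/q$ in total. The second tests count pairs (star, patch) with at least $g$ tuples, and cost at most $m/g$.

*Step 2.* There are at most $\Phi_j+2vd/\Delta$ stars, which is at most $4vd/\Delta$ in expectation. By (2), a star has at most $Ug^2(1+\log_2m)\le Ug^3$ bundles. The expected number of discarded tuples is at most $(4vd/\Delta)\cdot Ug^3\cdot\Delta/g^4=4m/g$.

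*Step 3.* By (1), patches with fewer than $bq/g$ live tuples hold at most $m/g$ of them altogether. In any other patch, the sum of $2^l$ over its distinct live labels is at least $bq/(2g)$. So it has no marked tuple with probability at most $e^{-g/2}$. The expected cost is $O(m/g)$.

*Step 4.* Edges with fewer than $U/g$ live tuples hold at most $m/g$ of them altogether. Any other edge has live tuples in at least $U/g^5$ directions, and none of these is active with probability at most $e^{-g}$. The expected cost is again $O(m/g)$.

By (3), the final groups have expected cost at most $Uq^{k/4}\cdot 2vd/q^{k/2}\le 2m/g$. The expected total is thus $O(km/g)$.

It remains to bound individual costs. A group formed during cleaning costs at most $bd$. A group formed in Step 1 costs at most $\Delta q^{k-2}+\Delta Ug^4\le q^{3k/2}\le q^{2k-6}$.

When an edge takes a label, each of its vertices shares a cell with a vertex that saw this label before the stage. By (2), the number of vertices that see a label grows in one stage by a factor of at most $Ug^4b\le q^{2k+1}$. A final group therefore costs at most $Uq^{k/4}\cdot 2q^{(2k+1)k}\le q^{3k^2}$. ∎

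### 4.2 Computing the Query

First semi-join $R$ and $S$ with their guards. Now $\pi_{\mathbf c}R$ is a core, and we partition it as above. Let $Z$ be the total cost of the groups.

**Parcels.** Consider the tuples of $R$ that project into a group $K$. If $K$ has type 5 or 6, they form one *parcel*. Otherwise we split them by the value of $y$ into at most $Y$ parcels. The *key count* of a set of tuples $X$ of a given type is $\sum_\alpha|\pi_{\mathbf k_\alpha}X|$, over the tests of that type.

By the guards on the tags, a parcel has key count at most $Y\cdot\mathrm{cost}(K)$ in the first case and $\mathrm{cost}(K)$ in the second. So the key counts sum to at most $YZ$. By Lemma 4.1, each is at most $w/q$.

**Chunks.** For each type, list its tuples parcel by parcel. If a tuple has position $t$, and the earlier parcels have total key count $t'$, assign it to the *chunk* $(\lfloor t/w\rfloor,\lfloor t'g/w\rfloor)$. A chunk has at most $w$ tuples, and key count at most $2w/g$. Both coordinates are nondecreasing along the list, so there are $O(mY/w+gYZ/w)$ chunks.

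**Tiles.** For each type $\tau$, split $S$ into sets on which all variables other than $e_\tau$ are constant. Cut each of these into as few *segments* of at most $g$ tuples as possible. This gives at most $m_S/g+w^{56}=2m_S/g$ segments per type. A *tile* is the product of a chunk and a segment of the same type.

**Lemma 4.2.** The tiles partition $R\times S$, and their expected number is $O(kp/G)$. Every tile has at most $2w$ distinct projections on each atom of $Q_0$.

*Proof.* The chunks partition $R$, and the segments of each type partition $S$. By Lemma 4.1, the expected number of tiles is $O(kmY/w)\cdot 2m_S/g=O(kp/G)$.

On a filter of its own type, a tile has at most $(2w/g)\cdot g$ projections. On a filter of another type $\tau'$ it has at most $w$, because $e_{\tau'}$ is constant. The variables of every other atom lie within $R$ or within $S$. ∎

**Theorem 4.3.** On every database that obeys $\mathbf m$, the query $Q$ can be computed with $p$ servers, load $O(W)$ and $O(\log k)$ rounds, with failure probability $O(k/G)$.

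*Proof.* The semi-joins and the cleaning take $O(1)$ rounds. Name each initial label by its edge. Draw the random choices for all stages in advance, and attach those of each label and direction to its tuples.

Call two cleaned tuples adjacent if they share a vertex or a patch. This graph has degree at most $2Ugd+gbd\le q^{2k+2}$. Break ties in the stages lexicographically. Then each stage consists of five exchanges between neighbors: two in Step 2 and one in each other step. So the group of a tuple is determined by its ball of radius $5k$.

We collect these balls by repeatedly doubling the radius [14], in $O(\log k)$ rounds. The radius stays below $10k$, so each ball has at most $w^6$ tuples. A doubling moves at most $w^{13}\le W$ words per tuple, and at most $mw^{13}\le pW$ in total.

Sorting and prefix sums now produce the tiles in $O(1)$ rounds. We abort if there are more than $p$, which has probability $O(k/G)$ by Markov's inequality. Otherwise each tile goes to its own server, along with all the relations $E_j$.

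For each atom $T$ of $Q_0$, the server looks up in $T$ the at most $2w$ projections of its tile. It also looks up in each $T_j$ their at most $2wD$ extensions by a value of $E_j$. These $O(W)$ lookups determine all answers of $Q$ that extend a tuple of the tile. ∎

## 5 Lower Bounds

We show that an algorithm with nearly this load must place a long path of $C^*$ on a single server. We then use such paths to compose permutations.

### 5.1 The Hard Instance

For every tuple of $C^*$ and every $y\in[Y]$, put one tuple in $R$. Its tags are independent and uniform, each over a fixed set of the size allowed by its guard.

A *long path from* a side-1 vertex $(i,M_0)$ is a path in the graph of $C^*$ that leads to a vertex $(i,M)$ with $\mathrm{rk}(M-M_0)>k/4$. A set of tuples of $R$, or a set of answers, is *shallow* if its edges contain no long path. Let $\Lambda=2\log_2N$.

**Lemma 5.1.**

(a) There is a set $S\subseteq[w^8]^8$ with $m_S/4\le|S|\le m_S$, such that every $S'\subseteq S$ of size at most $qw$ satisfies $|S'|\le\Lambda\sum_\tau|\pi_{e_\tau}S'|$.

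(b) With probability $1-O(1/N)$, for every shallow $X\subseteq R$ of size at most $qw$ and every type, we have $|X|\le\Lambda\sum_\alpha|\pi_{\mathbf k_\alpha}X|$. The sum is over the tests of that type.

*Proof.* A *box* specifies a set of allowed values for each projection in the relevant sum. Its size $t$ is the total number of allowed values. The values come from a universe of size at most $N$, so there are $O(N^t)$ boxes of size $t$.

In both parts, the number of tuples in a fixed box will be a sum of independent indicators. If its mean is at most $t$, then by Chernoff's bound it exceeds $\Lambda t$ with probability at most $2^{-\Lambda t}=N^{-2t}$. By a union bound, it suffices to show that each relevant box has mean at most $t$.

For (a), include each point independently with probability $g/(2w^8)$. The size of $S$ is concentrated around $m_S/2$. A box with sides at most $qw$ has mean at most $t(qw)^7g/w^8\le t$.

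For (b) we consider the types in turn.

*Types 0 to 4.* By Lemma 3.1(a), each value of $(A_\alpha,y)$ occurs in $\omega_\alpha$ tuples. Each has a given tag with probability $1/\omega_\alpha$. The mean is at most $t$.

*Types 5 and 6.* Let the box allow $t_1\le qw$ keys for the first test and $t_2$ for the second, and put $\omega=q^{k-2}$. For an edge $e$, let $\mu_e\in[0,1]$ be the fraction of tags allowed with $e$. Define $\nu_c$ in the same way for each value $c$ of $x_suz_1z_2$. Then $\sum_e\mu_e=t_1/(\omega Y)$ and $\sum_c\nu_c=t_2/Y$.

Let $a_c$ be the sum of $\mu_e$ over the edges that occur with $c$. The mean is $Y\sum_c\nu_ca_c$. We have $\nu_ca_c\le\nu_c+\max(0,a_c-1)$. Also, summing over ordered pairs of distinct edges that occur with $c$,

$$\sum_{e\ne e'}\mu_e\mu_{e'}\ \ge\ a_c^2-a_c\ \ge\ a_c-1 .$$

By Lemma 3.1(b), a pair of edges occurs with at most one $c$. Since $\omega^2Y=qw$, the mean is at most

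$$Y\sum_c\nu_c+Y\Big(\sum_e\mu_e\Big)^2=t_2+\frac{t_1^2}{\omega^2Y}\le t_2+t_1.$$

*Type 7.* Different connected components of the edges of $X$ have disjoint keys, so we may assume that there is one component. As $X$ is shallow, its vertices lie in a set of the form in Lemma 3.1(c). We need only consider boxes whose vertices lie in such a set.

Let $\mu_{x,y}$ be the fraction of tags allowed with vertex $x$ and value $y$. Charging each edge to its tail in the orientation, the mean is

$$U\sum_y\sum_{\text{edges }(x_1,x_2)}\mu_{x_1,y}\,\mu_{x_2,y}\ \le\ Uq^{k/4}\sum_{x,y}\mu_{x,y}=t.\qquad∎$$

Fix $S$ as in (a). Complete $R$ and $S$ to a database $I$ as follows. Each guard is the corresponding projection of $R$ or $S$, and

$$F_\alpha=\pi_{\mathbf k_\alpha}R\times[w^8],\qquad E_j=[D],\qquad T_j=T\times[D].$$

Then $I$ obeys $\mathbf m$, and $Q(I)=R\times S\times[D]^J$. In particular,

$$|Q(I)|\ge G^3pwD^J/4.\tag{4}$$

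**Lemma 5.2.** Suppose that the event of Lemma 5.1(b) holds, and let $L\le qw$ be a positive integer. Every shallow set of answers of $Q$ of width at most $LD$ has size $O(LD^J\log^4N)$.

*Proof.* First let $P\subseteq R\times S$ be a shallow set of answers of $Q_0$ of width at most $L$. For $\rho\in R$, let $S_\rho$ be the set of tuples paired with $\rho$ in $P$. Put each $\rho$ with $S_\rho\neq\emptyset$ in a bucket $(\tau,l)$, where $\pi_{e_\tau}S_\rho$ is a largest projection of $S_\rho$ on one variable and has size in $[2^l,2^{l+1})$. By Lemma 5.1(a), $|S_\rho|\le16\Lambda2^l$.

Let $X$ be this bucket. Since $R$ is an atom, $|X|\le L$. For each test $\alpha$ of type $\tau$, the projection of $P$ on $F_\alpha$ has at least $2^l|\pi_{\mathbf k_\alpha}X|$ tuples, so $|\pi_{\mathbf k_\alpha}X|\le L/2^l$. By Lemma 5.1(b), $|X|\le2\Lambda L/2^l$. The bucket thus accounts for at most $32\Lambda^2L$ answers. There are $O(\log N)$ buckets, so

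$$|P|=O(L\log^3N).\tag{5}$$

Now take a shallow set of answers of $Q$ of width at most $LD$. Each answer of $Q_0$ that occurs in it has a set of extensions in $[D]^J$. Put this answer in a bucket $(j,l)$, where the largest one-variable projection of its extensions is on $f_j$ and has size in $(D/2^{l+1},D/2^l]$. It then has at most $(D/2^l)^J$ extensions.

The atoms $T_j$ show that this bucket has width at most $2^{l+1}L$ with respect to $Q_0$. Cut each of its $J$ projections into $2^{l+1}$ parts of size at most $L$. This splits the bucket into $2^{(l+1)J}$ sets to which (5) applies. So the bucket accounts for $O(LD^J\log^3N)$ answers of $Q$, and again there are $O(\log N)$ buckets. ∎

### 5.2 Some Server Finds a Long Path

Let $\mathcal A$ compute $Q$ for the size vector $\mathbf m$, with at most $Gp$ servers, load at most $GW$, and $r\le\log N$ rounds. Let $\ell$ be the number of atoms of $Q$, and put $\eta=1/(100\ell)$. Consider this experiment.

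1. Draw $I$, and obtain $I'$ by deleting each tuple independently with probability $\eta$.
2. Rename the values of each of $x_1,x_2,z_1,z_2$ by an independent, uniformly random bijection onto an initial segment of the integers. Call the combined renaming $\phi$.
3. Sort $\phi(I')$, divide it evenly among the servers, and run $\mathcal A$.

In the analysis we refer to output values by their original names.

**Lemma 5.3.** Fix any side-1 vertex $x$. With probability at least $1/(2v)$, the run is correct and the output of some server contains a long path from $x$.

*Proof.* Fix $I$, $\phi$ and the random string of $\mathcal A$. The output of a server is determined by its index, its initial data and the messages it receives. These take $O(GW\log^2N)$ bits.

A fixed set of width more than $LD$ is contained in $Q(I')$ with probability at most $e^{-\eta LD}$. Choose $L=\Theta(Gw\log^2N)$ with a large enough constant, and note that $L\le qw$. By a union bound over the possible outputs, with probability at least $0.99$ every possible output that is contained in $Q(I')$ has width at most $LD$.

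Each answer is destroyed by the deletions with probability at most $1/100$. So $|Q(I')|\ge|Q(I)|/2$ with probability at least $0.98$.

Over the whole experiment, with probability at least $1/2$ these two events hold, the event of Lemma 5.1(b) holds, and the run is correct. If every output were then shallow, Lemma 5.2 would give

$$|Q(I')|\le Gp\cdot O(LD^J\log^4N)=O(G^2pwD^J\log^6N).$$

This contradicts (4), because $\log^6N=O(G^{0.7})$. Hence some output contains a long path from some side-1 vertex.

Finally we use symmetry. Permuting the $n$ copies and adding a fixed matrix to all vertices and cells gives an automorphism $\theta$ of $C^*$ that preserves long paths. These automorphisms act transitively on the $v$ vertices of side 1. The map $(\phi,I')\mapsto(\phi\theta^{-1},\theta I')$ preserves the distribution of the experiment, and leaves the input of $\mathcal A$ unchanged. So the probability in the lemma is the same for every $x$, and is at least $1/(2v)$. ∎

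### 5.3 Reduction from the Cycle Problem

**Theorem 5.4.** Suppose that $Q$ can be computed for the size vector $\mathbf m$ in $r$ rounds, with at most $Gp$ servers and load at most $GW$. Then the cycle problem on $n'=2\lfloor n/4\rfloor$ vertices can be solved in

$$O\big((r+1)\log n/\log k\big)$$

rounds by $n^{10}$ servers that store, send and receive $O(n^{0.95})$ words per round. Consequently, Conjecture 2.1 implies $r=\Omega(\log k)$.

*Proof.* If $r>\log N$, pointer doubling already gives the bound. Assume otherwise. We first show how to compose $k/4$ given permutations $\sigma_1,\dots,\sigma_{k/4}$ of $[n]$ in $O(r+1)$ rounds. Let $\sigma_h$ be the identity for $h>k/4$. For $i\in[n]$, write $i_0=i$ and $i_h=\sigma_h(i_{h-1})$.

*Building the instance.* The *height* of a vertex $(i,M)$ is $\mathrm{rk}\,M$. The height of a value $(i,M+H_u)$ is the smallest rank in the coset. Give each value of height $h$ a provisional name, by replacing its index $i$ with $i_h$. This is a bijection $\psi$ on each of the four domains.

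The two matrices of an edge differ by rank 1, and the matrices in $H_u$ have rank at most 2. So the four heights in a tuple of $C^*$ lie in an interval $[h,h+3]$. Its provisional form is determined by $(M,a,u)$ and the window $(i_h,\dots,i_{h+3})$. All such windows can be listed in $O(1)$ rounds, by starting from every possible value of $i_h$. We can therefore construct $\psi(C^*)$ in $O(1)$ rounds without knowing $\psi$.

Next apply a uniformly random renaming $\phi_0$, read from the shared random string. The renaming $\phi=\phi_0\psi$ is uniform as well. The rest of the input in Section 5.2 is obtained by independent random choices, projections, products with known sets and sorting. So we can produce exactly that input distribution in $O(1)$ rounds.

*Running the algorithm.* The whole history of a server of $\mathcal A$ has at most $n^{0.91}$ words. The server may send more than this in a round. To simulate it, copy its history to one helper per recipient, along a tree of fan-out $n^{0.03}$, and let each helper send one message. Each round of $\mathcal A$ then takes $O(1)$ rounds.

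*Reading the path.* Fix $i\in[n]$. Each server undoes $\phi_0$ on its output, and looks among the edges for a path from the side-1 vertex with provisional name $(i,0)$ to a vertex of rank more than $k/4$.

In a correct run, such a path lies in copy $i$. Ranks change by at most one along an edge, so the path visits a vertex of each rank $h\le k/4$. The provisional name of that vertex reveals $i_h$. The server reports one sequence $i_0,\dots,i_{k/4}$ found in this way. We check all reports against the permutations by lookups, which removes any false report from an incorrect run.

By Lemma 5.3, a trial succeeds with probability at least $1/(2v)\ge n^{-2}$. Run $n^3$ independent trials for each $i$ in parallel. This yields the whole composition, except with probability $ne^{-n}$. A trial uses at most $n^3$ servers, so $n^{10}$ are enough.

*Solving the cycle problem.* Orient each edge of the input graph in both directions, and number the $2n'\le n$ resulting arcs. Let $\sigma$ map each arc to the next arc along its cycle, and fix the unused elements of $[n]$. The graph has two cycles exactly when $\sigma^{n'/2}$ is the identity.

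Write $n'/2$ in base $\beta=k/8$. For a digit $c<\beta$, the identity $\sigma^{\beta t+c}=(\sigma^t)^\beta\sigma^c$ has at most $k/4$ factors on its right side. Thus $O(\log n/\log k)$ successive compositions produce $\sigma^{n'/2}$. ∎

### 5.4 Discussion

Under Conjecture 2.1, Theorems 4.3 and 5.4 are tight: load $O(W)$ on $p$ servers requires $\Theta(\log k)$ rounds. To defeat $r$ rounds it suffices to take $k=2^{\Theta(r)}$. Letting $G$ grow, and using $G=N^{\Theta(1/k^2)}$, we obtain the hierarchy.

**Corollary 5.5.** Assume Conjecture 2.1. For every $r\ge1$ there is $\delta=2^{-O(r)}$, and there are size vectors for $Q$ with arbitrarily large total $N$ and server counts $p\le N^{0.56}$, with the following property. The worst-case load of every $r$-round algorithm is at least $N^\delta$ times that of some $O(r)$-round algorithm. This remains true if the $r$-round algorithm may use $N^\delta p$ servers.

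In particular, under the conjecture, no constant-round algorithm for $Q$ is worst-case optimal for all relation sizes, even within a factor $N^{o(1)}$ and even among constant-round algorithms.

## 6 Applications to the External Memory Model

In the external memory model [1], data moves between a disk and an internal memory in blocks of $B$ words. As in [3, 16], an algorithm *enumerates* a query by calling $\mathit{emit}()$ on each answer, and its cost is the number of block transfers.

**Theorem 6.1.** Let $B\le\sqrt W$. On every database that obeys $\mathbf m$, the query $Q$ can be enumerated without error or repetition, with internal memory $O(W)$ and $O(pW/B)$ expected I/Os.

*Proof.* We run the algorithm of Section 4 without aborting. The semi-joins and cleaning take $O(1)$ sorts of the input. Each of the $k$ stages takes $O(1)$ sorts of $O(m)$ words, and $km\le pW$.

If there are $t$ tiles, forming them and answering all their lookups takes $O(1)$ sorts of $O(N+tW)$ words. We then load each tile with its $O(W)$ lookup results, and emit its answers using nested loops in memory. Each answer belongs to exactly one tile. Every sorted list has length $W^{O(1)}$, and $\mathbb E\,t=O(p)$ by Lemma 4.2. ∎

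The simulation of [3] matches one server with $W/B$ I/Os. Accordingly, we say that a query has a *reverse simulation with $r$ rounds and overhead $F$* if the following holds for every size vector. Whenever an external memory algorithm with memory $W'$ uses at most $T$ expected I/Os on every permitted database, some $r$-round MPC algorithm computes the query with at most $F\cdot TB/W'$ servers and load at most $FW'$.

This is a weak requirement. It concerns only the worst case, and the parallel algorithm need not be derived from the sequential one.

**Corollary 6.2.** Assume Conjecture 2.1.

(a) For every constant $r\geq 1$, a reverse simulation for $Q$ with $r$ rounds needs overhead at least $N^{\delta}$ for infinitely many $N$, where $\delta=2^{-O(r)}$.

(b) A reverse simulation for $Q$ with overhead $2^{o(\sqrt{\log N})}$, and in particular one with polylogarithmic overhead, needs $\Omega(\log\log N)$ rounds for infinitely many $N$.

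*Proof.* Applied to Theorem 6.1, the simulation gives an algorithm with $O(Fp)$ servers and load $O(FW)$. By Theorem 5.4, either $F=\Omega(G)$ or $r=\Omega(\log k)$. For (a), take $k=2^{\Theta(r)}$ and let $G$ grow. For (b), take $G=3^{k^2}$. Then $\log N=\Theta(k^4)$, so $G=2^{\Theta(\sqrt{\log N})}$ and $\log k=\Theta(\log\log N)$. ∎

## 7 Conclusion

We have exhibited one conjunctive query whose worst-case load, under the cycle conjecture, keeps improving by polynomial factors as the constant number of rounds grows. The same query separates constant-round parallel algorithms from external memory algorithms. In both results, the relation sizes force a cheap partition of the data to exist, while finding one may require following long paths.

Our relation sizes are unequal and depend on the number of rounds to be defeated. It remains open whether such a hierarchy occurs with equal sizes, or when the number of servers is at most the load, as is assumed in the forward simulation of [3]. The exponent of our gap also tends to zero as $r$ grows. We do not know whether, for polynomial memory, every query has a reverse simulation with overhead $N^\varepsilon$ and a number of rounds that is constant for each fixed $\varepsilon>0$.
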